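\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Error Exponents of Compressive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the probability of error can decay when the only nonzero entry of an $n$-dimensional vector, of size $\mu>0$, is located from $m$ adaptive noisy linear measurements. The compressive binary search of Davenport and Arias-Castro comes with the exponent $\mu^2m/(8n)$. We find the optimal constant in every dimension $n$. For methods that must serve all values of $\mu$, the optimal exponent is $\mu^2m/(2n)$. It is attained by a simple algorithm whose non-asymptotic guarantee also applies when $m$ is of order $\log n$. If $\mu$ is known, the optimal exponent is $\mu^2m(2n-3)/(4(n-1)^2)$, which is strictly larger for all $n\ge3$.
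\end{abstract}

\section{Introduction}
\label{sec:intro}

If we are free to steer our measurements, how rarely need a search end in the wrong place? Let $n\ge2$ and $\bx=\mu\be_{j^*}\in\bbR^n$, where $\mu>0$ and $\be_j$ is the $j$th standard basis vector. We want to identify $j^*$ from
\begin{equation}\label{model}
y_i=\ip{\ba_i}{\bx}+z_i,\qquad i=1,\dots,m,
\end{equation}
where $\|\ba_i\|\le1$ and $\bz=(z_1,\dots,z_m)$ has i.i.d.\ standard normal entries. Each $\ba_i$ may depend on the earlier observations and on independent randomness. A \emph{method} specifies, for every budget $m$, these choices and an estimate $\hat\jmath$. We write $\bbP_e(\mu)$ for its probability of error, maximized over $j^*$, and define its normalized exponent by
\[
\cE(\mu)=\liminf_{m\to\infty}\frac{-\log\bbP_e(\mu)}{\mu^2m}.
\]

When the matrix with rows $\ba_i$ is fixed in advance, the answer is classical. Two of its columns are within squared distance $2m/(n-1)$, a regular simplex is extremal, and the best exponent is $1/(4(n-1))$.

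For adaptive measurements, Davenport and Arias-Castro~\cite{DA} introduced the compressive binary search. It does not need to know $\mu$, and for dyadic $n$ and $m\ge2\log_2n$ it satisfies
\begin{equation}\label{DA}
\bbP_e(\mu)\le\frac{\log_2n}{2}\exp\Big(-\frac{\mu^2m}{8n}\Big).
\end{equation}
Their proof lets the constant $8$ approach $4$ when $m$ is much larger than $\log n$. Malloy and Nowak~\cite{MN} removed the factor $\log_2n$, obtaining $\bbP_e(\mu)\le\delta$ whenever
\begin{equation}\label{MN}
\mu^2m/n\ge16\log\big(1+1/(2\delta)\big).
\end{equation}
This has the optimal order~\cite{ACD,DA,Castro}. The last question raised in~\cite{DA} is whether the constants in the upper or lower bound can be improved.

We answer this question, at the level of exponents, for every $n$. There are two answers. In the setting of~\cite{DA}, where one method must serve all magnitudes,
\begin{equation}\label{main1}
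\max_{\text{methods}}\ \inf_{\mu>0}\cE(\mu)=\frac1{2n}.
\end{equation}
If the method may be tuned to $\mu$, then
\begin{equation}\label{main2}
\max_{\text{methods}}\cE(\mu)=E_n:=\frac{2n-3}{4(n-1)^2}.
\end{equation}
The constant $E_n$ is also the minimax exponent over all entries of size at least $\mu$. It exceeds $1/(2n)$ as soon as $n\ge3$, so no method is then optimal at all magnitudes simultaneously.

Section~\ref{sec:orth} presents the \emph{orthogonal search}, which attains~\eqref{main1} with a prefactor that does not depend on $n$. Section~\ref{sec:runner} presents the \emph{runner-up search}, which attains~\eqref{main2}. Both algorithms are correct for every noise vector, even an adversarial one, of energy below an explicit level. Section~\ref{sec:lower} proves the two matching lower bounds. Section~\ref{sec:disc} turns to related work and open problems.

\section{Orthogonal Search}
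\label{sec:orth}

\subsection{The algorithm}

It helps to allow vectors of any length. To \emph{probe} $\bv\in\bbR^n$, we take $N=\max\{1,\lceil\|\bv\|^2\rceil\}$ measurements with $\bv/\sqrt N$, add them, and divide by $\sqrt N$. The outcome is
\[
w=\ip{\bv}{\bx}+\zeta,
\]
and the cost is $N\le\|\bv\|^2+1$. By the Cauchy--Schwarz inequality, the sum of $\zeta^2$ over all probes is at most $\|\bz\|^2$. Each $\zeta$ is standard normal given the past. Hence, if $Z$ is the sum of $\zeta^2$ over some of the first $K$ probes, then $Z$ is stochastically dominated by a $\chi^2_K$ variable, and
\begin{equation}\label{mgf}
\bbE\,e^{(1-\eps)Z/2}\le\eps^{-K/2},\qquad0<\eps<1.
\end{equation}
Throughout, ties are broken by a fixed rule.

The algorithm has two positive integer parameters $K$ and $h$. Set $D=Kh/n$.

\emph{First phase.} We try to spend energy $D$ on every coordinate, while keeping each probe orthogonal to the back-projection of the data. If the probes so far are $\bv_t$, with outcomes $w_t$, let
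\[
\bg=\sum_tw_t\bv_t,\qquad b_j=D-\sum_tv_{t,j}^2 .
\]
Choose $\bv$ with $\ip{\bv}{\bg}=0$ and $v_j^2\le b_j$ for all $j$, with equality for all but at most one $j$. To find it, start from $(\sqrt{b_j})_j$ and move the coordinates continuously to their negatives, one at a time. The inner product with $\bg$ ends at the negative of its initial value, so it vanishes on the way. This takes $O(n)$ operations.

If $\|\bv\|^2>h$, probe $\sqrt h\,\bv/\|\bv\|$ and repeat. Otherwise probe $\bv$ and end the phase. From now on $\bg$ and $b_j$ denote the final values. There is an index $\ell$ such that $b_j=0$ for all $j\ne\ell$. With $\bw=(w_t)_t$, define
\[
\omega_j=g_j^2/\|\bw\|^2,\qquad r_j=b_j+\omega_j,
\]
where $\omega_j=0$ if $\bw=0$.

\emph{Second phase.} We run a binary search weighted by the $r_j$. To \emph{compare} disjoint sets $J_+$ and $J_-$ \emph{at strength $s$}, probe the vector with entries $\pm\sqrt{sr_j}$ on $J_\pm$ and $0$ elsewhere. Keep $J_+$ if the outcome is positive, and $J_-$ otherwise.

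First compare $\{\ell\}$ with its complement at strength $1$, and return $\ell$ if it is kept. If not, lay consecutive intervals of lengths
\[
\pi_j=\frac12\Big(\frac{\omega_j}h+\frac1n\Big),\qquad j\ne\ell,
\]
starting from $0$, and represent each $j$ by the midpoint of its interval. Lemma~\ref{lem:phase} shows that these points lie in $[0,1)$. Beginning with $[0,1)$, at stage $s=1,2,\dots$ we halve the current interval, compare the indices in its two halves at strength $s$, and retain the winning half. We stop when at most one index remains and return it (or any index if none remains).

\subsection{Performance analysis}

The point of the first phase is that, up to the factor $\mu^2$, the hypothesis $j^*=j$ already requires noise energy $D-r_j$, whatever $\mu$ is. Orthogonality keeps the deficits $r_j$, $j\ne\ell$, small in total.

\begin{lem}\label{lem:phase}
The first phase uses at most $K$ probes and at most $Kh-b_\ell+1$ measurements. Moreover $\sum_j\omega_j\le h$, and the sum $Z$ of $\zeta^2$ over its probes satisfies
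\begin{equation}\label{deficit}
Z\ge\mu^2(D-r_{j^*}).
\end{equation}
\end{lem}

\begin{proof}
The $b_j$ stay nonnegative, and their sum starts at $Kh$. Every probe but the last lowers this sum by exactly $h$ and leaves it positive. So there are at most $K-1$ such probes, each costing exactly $h$ measurements. The squared norms of all the probes add up to $Kh-b_\ell$, which gives the count.

By orthogonality and induction,
\[
\|\bg\|^2=\sum_tw_t^2\|\bv_t\|^2\le h\|\bw\|^2,
\]
so $\sum_j\omega_j\le h$. Finally let $\bc=(v_{t,j^*})_t$. Then $\|\bc\|^2=D-b_{j^*}$ and $\ip{\bc}{\bw}=g_{j^*}$. The quantity $Z=\|\bw-\mu\bc\|^2$ is at least the squared distance from $\mu\bc$ to the span of $\bw$, which is $\mu^2(\|\bc\|^2-\omega_{j^*})$.
\end{proof}

\begin{thm}\label{thm:orth}
Let $s_0=\lceil\log_2n\rceil$ and suppose that $m\ge(K+12)h+s_0+3$. The orthogonal search takes at most $m$ measurements. For every $\mu>0$, it returns $j^*$ whenever $\|\bz\|^2<\mu^2Kh/n$, and for every $\eps\in(0,1)$,
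\begin{equation}\label{orth}
\bbP_e(\mu)\le2\eps^{-K/2}\exp\Big(-(1-\eps)\frac{\mu^2Kh}{2n}\Big).
\end{equation}
\end{thm}

\begin{proof}
The first comparison costs at most $b_\ell+h+1$. Suppose stage $s$ is carried out, and let $J$ be the set of indices in the current interval, so that $|J|\ge2$. The two extreme midpoints are at least $\frac12\sum_{j\in J}\pi_j$ apart and lie in a half-open interval of length $2^{1-s}$. Therefore
\[
\frac1n\le\sum_{j\in J}\pi_j<2^{2-s}.
\]
This gives $s\le s_0+1$. As $r_j=\omega_j$ on $J$, it also gives $\sum_{j\in J}r_j\le h\min\{1,2^{3-s}\}$. The stages thus cost at most
\[
s_0+1+h\sum_{s\ge1}s\min\{1,2^{3-s}\}=s_0+1+11h.
\]
Together with Lemma~\ref{lem:phase}, the total is at most $(K+12)h+s_0+3$.

The search fails only if some comparison discards $j^*$. At strength $s$ this requires a noise $\zeta$ of a prescribed sign with $\zeta^2\ge s\mu^2r_{j^*}$. Adding~\eqref{deficit}, we see that failure implies $\|\bz\|^2\ge\mu^2D$.

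For the probability bound, condition on the first phase and let $u=\exp(-\mu^2r_{j^*}/2)$. By the Gaussian tail bound, the conditional probability of failure is at most
\[
\min\Big\{1,\ \frac u2+\sum_{s\ge1}\frac{u^s}2\Big\}\le2u,
\]
as one checks separately for $u\le1/2$ and $u>1/2$. Since $r_{j^*}\ge0$, \eqref{deficit} yields $\mu^2r_{j^*}\ge(1-\eps)(\mu^2D-Z)$. Taking expectations and using~\eqref{mgf} proves~\eqref{orth}.
\end{proof}

To compare with \eqref{DA} and \eqref{MN}, let $M=m-s_0-3$ and suppose $M\ge25/\eps^2$. Take $K=\lceil12/\eps\rceil$ and $h=\lfloor M/(K+12)\rfloor$. Then $Kh\ge(1-\eps)^2M$, so for all $n$ and $\mu$,
\begin{equation}\label{dimfree}
\bbP_e(\mu)\le C_\eps\exp\Big(-(1-\eps)^3\,\frac{\mu^2M}{2n}\Big),
\end{equation}
where $C_\eps$ depends only on $\eps$. In particular, the improvement does not require $m$ to be large compared with $n$.

\section{Runner-Up Search}
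\label{sec:runner}

We now suppose that a number $\mu_0\in(0,\mu]$ is known.

\subsection{The algorithm}

Each index will carry a score measuring how badly it fits the data. We return the index with the smallest score, so we want the second smallest score to grow quickly. Put
\[
\alpha=\frac1{2n-2},\qquad\text{so that}\quad E_n=\alpha(1-\alpha).
\]
For $\bc\in\bbR^n$ with two smallest entries $c_{(1)}\le c_{(2)}$, let
\[
\Psi(\bc)=\alpha c_{(1)}+(1-\alpha)c_{(2)} .
\]
We keep the scores near the closed set $\cS=\{\Psi\ge0\}$ by Blackwell's projection strategy~\cite{Blackwell}. This set is not convex when $n\ge3$. The next two lemmas show that the strategy nevertheless applies.

\begin{lem}\label{lem:proj}
Let $\bc\notin\cS$ and let $\bar\bc$ be a nearest point of $\cS$. Then $\bar\bc-\bc$ is a positive multiple of a probability vector having an entry equal to $\alpha$.
\end{lem}

\begin{proof}
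Let $\bp=\bar\bc-\bc\ne0$. Call $\bu$ feasible if $\bar\bc+t\bu\in\cS$ for all small $t>0$. Since $\bar\bc$ is nearest, $\ip{\bp}{\bu}\ge0$ for every feasible $\bu$. Each $\be_j$ is feasible, so $\bp$ is nonnegative, and we rescale it to have sum $1$.

Let $L$ be the set of indices where $\bar\bc$ is minimal. For $\ell\in L$, moving in the direction $\alpha\mathbf 1-\be_\ell$ leaves $\Psi$ unchanged, so $p_\ell\le\alpha$. If $L=\{\ell\}$, the opposite direction is feasible too, and $p_\ell=\alpha$.

If $|L|\ge2$, then $-\be_j$ is feasible for all $j\notin L$. Thus $\bp$ is supported on $L$, and $1\le|L|\alpha\le n\alpha$. This forces $n=2$ and $p_1=p_2=\alpha$.
\end{proof}

\begin{lem}\label{lem:var}
If a probability vector $\bp$ has an entry $p_\ell=\alpha$, there is a unit vector $\bv$ such that
\[
\sum_jp_j(w-v_j)^2\ge2E_n\quad\text{for all }w\in\bbR.
\]
\end{lem}

\begin{proof}
Let $k=n-1$ and $q_j=p_j/(2E_n)$. Then $q_\ell=k/(2k-1)$, and the other $k$ entries add up to $k$. By homogeneity it suffices to find $\bv\ne0$ with $\sum_jq_j(w-v_j)^2\ge\|\bv\|^2$ for all $w$.

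If two entries $q_i,q_j$ are at least $1$, take $\bv=\be_i-\be_j$ and use $(w-1)^2+(w+1)^2\ge2$. This covers $k=1$.

Otherwise $k\ge2$, there is an index $i\ne\ell$ with $u:=q_i\in(1,k]$, and $q_j<1$ for all $j\ne i$. Let $f_j=q_j/(1-q_j)$ for $j\ne i$, and $F=\sum_{j\ne i}f_j$. We have $f_\ell=k/(k-1)$. Some $j\notin\{i,\ell\}$ has $q_j\ge(k-u)/(k-1)$, and so $f_j\ge(k-u)/(u-1)$. Since $k-1\ge1$,
\begin{equation}\label{F}
F\ge\frac k{k-1}+\frac{k-u}{(k-1)(u-1)}=\frac u{u-1}.
\end{equation}
Take $v_i=F$ and $v_j=-f_j$ for $j\ne i$. The inequality $qx^2\ge2fx-f^2/q$ gives
\begin{align*}
q_j(w+f_j)^2&\ge f_j^2+f_j(2w-1),\qquad j\ne i,\\
u(F-w)^2&\ge2F(F-w)-F^2/u,
\end{align*}
the first line being trivial when $q_j=0$. The right-hand sides add up to
\[
\|\bv\|^2+F\big(F(1-1/u)-1\big),
\]
which is at least $\|\bv\|^2$ by~\eqref{F}.
\end{proof}

The algorithm again has positive integer parameters $K$ and $h$. It makes $K$ probes of the form $\sqrt h\,\ba$ with $\|\ba\|\le1$, and so takes at most $Kh$ measurements. We divide each outcome by $\mu_0\sqrt h$, which gives
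\[
w=\frac{\mu}{\mu_0}\,a_{j^*}+\frac{\zeta}{\mu_0\sqrt h}.
\]
At any time, let $Q_j(\beta)=\sum_t(w_t-\beta a_{t,j})^2$, where the sum is over the probes made so far.

Let $d=\lceil\sqrt K\rceil$. First use each $\ba=\be_j$ exactly $d$ times. Then set the score vector $\bc$ to $0$ and repeat the following $T=K-nd$ times.
\begin{enumerate}
\item If $\bc\notin\cS$, obtain $\bp$ from Lemma~\ref{lem:proj} and then $\bv$ from Lemma~\ref{lem:var}. If $\bc\in\cS$, take $\bv=\be_1$.
\item Let $\hat\beta_j$ minimize $Q_j$ over $[1,\infty)$. Set $a_j=v_j/\hat\beta_j$ for all $j$, and observe $w$.
\item Let $\tilde w$ be the point of $[-1,1]$ nearest to $w$. Add $\Delta_j=(\tilde w-v_j)^2-2E_n$ to each $c_j$.
\end{enumerate}
Finally, return an index with the smallest score.

\subsection{Performance analysis}

\begin{thm}\label{thm:runner}
Suppose that $m\ge Kh$ and that
\[
D':=h\big(2E_nK-6\sqrt{nK}\big)>0 .
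\]
For every $\mu\ge\mu_0$, the runner-up search returns $j^*$ whenever $\|\bz\|^2<\mu_0^2D'$, and for every $\eps\in(0,1)$,
\[
\bbP_e(\mu)\le\eps^{-K/2}\exp\big(-(1-\eps)\mu_0^2D'/2\big).
\]
\end{thm}

\begin{proof}
We have $2E_n\le1/2$ and
\begin{equation}\label{ratio}
2nE_n=1+\frac{n-2}{2(n-1)^2}\le\frac98 .
\end{equation}
Thus $2E_nnd\le\frac94\sqrt K$, and $D'>0$ implies $T>0$.

We first control the scores. At a given step let $\bar\bc$ be the chosen nearest point of $\cS$, with $\bar\bc=\bc$ if $\bc\in\cS$. The two lemmas give $\ip{\bar\bc-\bc}{\bDelta}\ge0$. Since $|\Delta_j|\le4$,
\[
\|\bc+\bDelta-\bar\bc\|^2\le\|\bc-\bar\bc\|^2+16n.
\]
The scores start in $\cS$, so they end within distance $4\sqrt{nT}$ of it. As $\Psi$ is $1$-Lipschitz, the final scores satisfy $c_{(2)}\ge\Psi(\bc)\ge-4\sqrt{nT}$. If the search fails, then $c_{j^*}\ge c_{(2)}$. Summing over the $T$ steps, this says that
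\begin{equation}\label{score}
\sum_t(\tilde w_t-v_{t,j^*})^2\ge2E_nT-4\sqrt{nT}.
\end{equation}

Next we relate this sum to the noise. Before any step, $Q_j$ is a quadratic with leading coefficient at least $d$. Hence
\[
Q_j(\beta)\ge Q_j(\hat\beta_j)+d(\beta-\hat\beta_j)^2,\qquad\beta\ge1.
\]
Since $v_j=\hat\beta_ja_j$ and $|a_j|\le1$, the Cauchy--Schwarz inequality gives
\[
(w-\beta a_j)^2+d(\beta-\hat\beta_j)^2\ge\frac d{d+1}(w-v_j)^2 .
\]
Also $|w-v_j|\ge|\tilde w-v_j|$. So each step raises $\min_{\beta\ge1}Q_j(\beta)$ by at least $\frac d{d+1}(\tilde w-v_j)^2$.

Let $Z$ be the sum of $\zeta^2$ over all $K$ probes. At the end, $Q_{j^*}(\mu/\mu_0)=Z/(\mu_0^2h)$. By~\eqref{score}, failure implies
\begin{align*}
\frac Z{\mu_0^2h}&\ge2E_nT-\frac{2E_nT}{d+1}-4\sqrt{nK}\\
&\ge2E_nK-\tfrac94\sqrt K-\tfrac12\sqrt K-4\sqrt{nK}\ge\frac{D'}h .
\end{align*}
The first claim follows from $Z\le\|\bz\|^2$, and the second from~\eqref{mgf} and Markov's inequality.
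\end{proof}

\section{Lower Bound: Which of the Last Two?}
\label{sec:lower}

Both lower bounds come from one way of misleading the search. We report no signal until all but one of the coordinates are about to be well explored. After that we imitate a signal lying between the two least explored candidates.

\begin{lem}\label{lem:adv}
Suppose that either
\begin{itemize}
\item[(a)] $0<\mu=\nu$ and $D=2E_n(m+1)$, or
\item[(b)] $0<\mu<\nu$ and $D=(m+1)/(n-\mu^2/\nu^2)$.
\end{itemize}
There are bounded measurable functions $u_t=u_t(\ba_1,\dots,\ba_t)$ with the following property. For any $\ba_1,\dots,\ba_m$ of norm at most $1$, there are indices $i\ne\ell$ such that
\begin{equation}\label{adv}
\begin{aligned}
\textstyle\sum_{t=1}^m(u_t-\mu a_{t,i})^2&\le\mu^2D,\\
\textstyle\sum_{t=1}^m(u_t-\nu a_{t,\ell})^2&\le\nu^2D.
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Let $\xi=\sqrt D/(2n-3)$ in case (a), and $\xi=0$ in case (b). Put $\tau_j(t)=\sum_{s\le t}a_{s,j}^2$. Let $\sigma$ be the largest $t\in\{0,\dots,m\}$ at which at least two indices have $\tau_j(t)\le D-\xi^2$. Whether $t\le\sigma$ is determined by $\ba_1,\dots,\ba_t$, and we set $u_t=0$ for these $t$. Let $\ell$ and $i$ have the smallest and second smallest values of $\tau_j(\sigma)$. If $\sigma=m$, then \eqref{adv} holds.

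Otherwise let $R=m-\sigma\ge1$ and $\rho=\sqrt{D-\tau_\ell(\sigma)}$, so that $\xi\le\rho\le\sqrt D$. At time $\sigma+1$, at least $n-1$ of the $\tau_j$ exceed $D-\xi^2$, all are at least $D-\rho^2$, and their sum is at most $\sigma+1$. Therefore
\[
R\le m+1-nD+(n-1)\xi^2+\rho^2 .
\]
In case (a), direct substitution gives
\begin{align*}
nD-(m+1)&=\frac{n-2}{2n-3}\,D\\
&=(n-2)\xi^2+\tfrac12(\sqrt D-\xi)^2,
\end{align*}
and so
\[
R\le\xi^2+\rho^2-\tfrac12(\rho-\xi)^2=\tfrac12(\xi+\rho)^2 .
\]
In case (b), $nD-(m+1)=D\mu^2/\nu^2$, and so
\[
R\le\rho^2(1-\mu^2/\nu^2)\le\rho^2\nu^2/(\mu^2+\nu^2).
\]
In both cases $\sqrt R\,\|\mu\be_i-\nu\be_\ell\|\le\mu\xi+\nu\rho$. The point $\bx'$ that divides the segment from $\mu\be_i$ to $\nu\be_\ell$ in the ratio $\mu\xi:\nu\rho$ thus satisfies
\[
R\|\bx'-\mu\be_i\|^2\le\mu^2\xi^2,\qquad R\|\bx'-\nu\be_\ell\|^2\le\nu^2\rho^2.
\]
Set $u_t=\ip{\ba_t}{\bx'}$ for $t>\sigma$. The two sums in~\eqref{adv} are then at most $\mu^2(\tau_i(\sigma)+\xi^2)\le\mu^2D$ and $\nu^2(\tau_\ell(\sigma)+\rho^2)=\nu^2D$.
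\end{proof}

Answering $y_t=u_t$ already defeats any deterministic method with noise energy at most $D$ times the squared magnitude. A change of measure carries this over to Gaussian noise.

\begin{thm}\label{thm:lower}
In either case of Lemma~\ref{lem:adv}, every method satisfies, for at least one $\lambda\in\{\mu,\nu\}$,
\[
\bbP_e(\lambda)\ge\exp\Big(-\big(\lambda\sqrt{D/2}+\sqrt{\log(2n)}\big)^2\Big).
\]
\end{thm}

\begin{proof}
By padding with zero vectors we may assume that exactly $m$ measurements are taken. Let $\bbQ$ be the joint law of the method's randomness and observations when it receives $y_t=u_t+z_t$. For an index $j$ and $\lambda\in\{\mu,\nu\}$, define
\begin{align*}
V_{j,\lambda}&=\textstyle\sum_t(u_t-\lambda a_{t,j})^2,\\
B_{j,\lambda}&=\{\hat\jmath\ne j,\ V_{j,\lambda}\le\lambda^2D\}.
\end{align*}
The estimate differs from one of the two indices in Lemma~\ref{lem:adv}, so these events cover the sample space. Fix $j$ and $\lambda$ with $\bbQ(B_{j,\lambda})\ge1/(2n)$, and drop the subscripts.

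Let $\bbP$ be the corresponding law under~\eqref{model} with $\bx=\lambda\be_j$. Then $\Lambda:=d\bbQ/d\bbP=\exp(W-V/2)$, where
\[
W=\textstyle\sum_t(u_t-\lambda a_{t,j})(y_t-\lambda a_{t,j}).
\]
Both $\ba_t$ and $u_t$ are determined before $y_t$ is observed. Successive conditioning therefore shows that $\exp(qW-q^2V/2)$ has mean $1$ under $\bbP$. For $q>1$ it follows that
\[
\bbE_{\bbP}[\Lambda^q1_B]\le e^{q(q-1)\lambda^2D/2}.
\]
By H\"older's inequality,
\[
\frac1{2n}\le\bbE_{\bbP}[\Lambda1_B]\le\bbP(B)^{1-1/q}\,e^{(q-1)\lambda^2D/2}.
\]
Since $\bbP(B)\le\bbP_e(\lambda)$, we obtain
\[
-\log\bbP_e(\lambda)\le\frac q{q-1}\log(2n)+\frac{q\lambda^2D}2 .
\]
Take $q=1+\sqrt{2\log(2n)/(\lambda^2D)}$.
\end{proof}

We can now deduce \eqref{main1} and \eqref{main2}.

\begin{cor}\label{cor:main}
Fix $n\ge2$.
\begin{itemize}
\item[(i)] The largest value of $\inf_{\mu>0}\cE(\mu)$ over all methods is $1/(2n)$.
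\item[(ii)] For each $\mu_0>0$, as $m\to\infty$,
\[
\inf_{\mathrm{methods}}\ \sup_{\mu\ge\mu_0}\bbP_e(\mu)=e^{-(E_n+o(1))\mu_0^2m}.
\]
The same holds with $\bbP_e(\mu_0)$ in place of the supremum.
\end{itemize}
\end{cor}

\begin{proof}
In Theorems \ref{thm:orth} and \ref{thm:runner} take $K=\lfloor\sqrt m\rfloor$, $\eps=1/K$, and $h$ as large as the budget allows. Then $Kh=m-O(\sqrt m)$, while $h\sqrt K$ and $K\log(1/\eps)$ are $o(m)$. So both exponents are attained.

Case (a) of Theorem~\ref{thm:lower} gives the converse in (ii). In case (b), one of the two values of $\lambda$ occurs for infinitely many $m$. Hence
\[
\min\{\cE(\mu),\cE(\nu)\}\le\frac1{2(n-\mu^2/\nu^2)},
\]
and letting $\nu\to\infty$ gives the converse in (i).
\end{proof}

\section{Discussion}
\label{sec:disc}

The optimal exponents for fixed designs, for adaptive designs without knowledge of $\mu$, and for adaptive designs with that knowledge are, respectively,
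\[
\frac1{4(n-1)}\ \le\ \frac1{2n}\ \le\ \frac{2n-3}{4(n-1)^2}.
\]
They coincide for $n=2$ and are distinct for all $n\ge3$. For $n=3$ they equal $1/8$, $1/6$ and $3/16$. By~\eqref{ratio}, the relative value of knowing $\mu$ is greatest there, and it vanishes as $n$ grows.

The bounds also nearly meet at a fixed, compressive budget. For $m>s_0+15$, apply Theorem~\ref{thm:orth} with $h=1$, and case (b) of Theorem~\ref{thm:lower} with $\mu\to\infty$ and $\nu/\mu\to\infty$. The best value of $\liminf_{\mu\to\infty}-(n/\mu^2)\log\bbP_e(\mu)$ then lies between
\[
\frac{m-s_0-15}2\qquad\text{and}\qquad\frac{m+1}2.
\]
For $n=4096$ and $m=256$, the values simulated in~\cite{DA}, this range is $[114.5,\,128.5]$. The bounds \eqref{DA} and \eqref{MN} give $32$ and $16$. We have not optimized the prefactors, and \eqref{MN} can be numerically better than \eqref{dimfree} when $\mu^2m/n$ is moderate.

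The leading constant $1/2$ for large $n$ has appeared before. Castro~\cite{Castro} proves lower bounds with this constant for detection and support estimation, and an argument of the same kind applies here. Draw $j^*$ uniformly. By the computation in~\cite{DA}, the divergence of the pure-noise law from the true law is at most $\mu^2m/(2n)$. Under pure noise the error probability is $1-1/n$, so data processing gives
\[
\bbP_e(\mu)\ge\tfrac14\exp\big(-\mu^2m/(2n-2)\big).
\]
This shows that \eqref{dimfree} remains sharp when $n$, $m/\log n$ and $\mu^2m/n$ all diverge. By Corollary~\ref{cor:main}, however, its exponent is not the true one for any fixed $n$. In the other direction, sequential tests of individual entries reach the analogous leading constant for support recovery~\cite{MNseq}, but they need at least $n$ measurements. The compressive method of~\cite{CASS} handles several nonzero entries, with a constant that is not optimal.

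Our problem is an instance of active hypothesis testing with a fixed sample size. For more than two hypotheses, the general bounds of~\cite{NAV} need not match. Komiyama, Tsuchiya and Honda~\cite{KTH} describe optimal fixed-budget rates through a limit of multi-stage optimization problems. Vijayan~\cite{Vijayan} connects such exponents with differential games and proposes algorithms based on Blackwell approachability. What Section~\ref{sec:runner} adds to this approach is an explicit target set for which the strategy is provably optimal.

Several other ingredients are borrowed. Charging each hypothesis for the noise it would require goes back to Berlekamp~\cite{Berlekamp}, and a comparable doubling of the exponent through feedback is known for the Gaussian channel~\cite{Pinsker}. Our second phase combines the sign tests of~\cite{DA}, the linearly increasing strengths of~\cite{MN}, and the midpoint code of Gilbert and Moore~\cite{GM}. To our knowledge, the first phase and the exact values \eqref{main1} and \eqref{main2} are new.

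Some questions remain. Theorem~\ref{thm:runner} is informative only when $m$ is at least of order $n^3$, and we do not know how many measurements are really needed to benefit from knowing $\mu$. Nor have we tried to reduce the additive $\log_2n$ in Theorem~\ref{thm:orth}; when the noise is in the signal, order $\log\log n$ measurements are necessary and sufficient~\cite{IPW,PW}. Finally, it is natural to ask for the exact exponents in fixed dimension when there are several nonzero entries.

\end{document}
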